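# The Exact Cost of Prior Mismatch: Sharp Bi-Lipschitz Moments for Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model whose prior has the wrong topology must stretch some neighborhoods and collapse others. It is known that the worst-case distortion is then infinite, but this does not say how many samples are affected. We determine exactly which moments of the distortion can stay finite. Let the data have a smooth positive density on a closed connected manifold of dimension $d\ge 2$, whose first nonzero homotopy group has degree $j$. For a Gaussian prior on $\mathbb R^d$, the $p$-th moment of the two-sided nearest-neighbor bi-Lipschitz measure can remain bounded as the sample size grows if and only if $p<\min\{d,2j\}$. The obstruction assumes neither continuity nor invertibility, and it covers stochastic decoders. Below the threshold we construct an invertible generator that samples the data distribution exactly. We also prove a sharp trade-off between stretching and collapse, and extend the results to manifold-valued priors.

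**Keywords:** generative models, prior mismatch, manifold learning, bi-Lipschitz maps, Sobolev maps

## 1 Introduction

Variational autoencoders (VAEs), generative adversarial networks and normalizing flows describe data as the image of a simple prior. Ideally the generator would be a homeomorphism onto the data manifold. If the prior is Gaussian and the manifold is closed, there is no such map.

Li, Lindenbaum, Cheng and Cloninger [1] call this *prior mismatch*, and argue that it causes posterior and mode collapse. To diagnose it they propose a *local bi-Lipschitz measure*, which records how much a generator distorts the distances from a sample to its nearest neighbors. To cure it they replace the prior by a diffusion map embedding of the data.

This leaves open how large the damage has to be. Topology only forbids a perfect generator. A manifold can be cut open along a null set, so a well-designed generator might confine its distortion to very few samples. The question is how heavy the tail of the bi-Lipschitz measure must be for the *best* generator. We show that the answer is a single integer, determined by the homotopy type of the data manifold.

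**Our contributions:** **1)** For the Gaussian prior and every closed connected data manifold of dimension at least two, we find all moments of the bi-Lipschitz measure that can stay bounded, and we settle the endpoint. **2)** We show that the moments of stretching and of collapse trade off along the curve $1/p+1/q=1/j$. **3)** For a prior on any closed connected manifold, we show that a bounded moment of order $2i$ forces the $i$-th homotopy groups of prior and data to agree. **4)** We construct exact generators that reach these limits, by an induction on dimension through Morse level sets.

## 2 Background

**Data and priors.** A *closed* manifold is smooth, compact and without boundary. A *smooth measure* is a probability measure with a smooth positive density. The data distribution $\mu$ is a smooth measure on a closed connected manifold $\mathcal M\subset\mathbb R^m$ of dimension $d\ge2$. The prior $\nu$ is either the standard Gaussian on $\mathcal Z=\mathbb R^D$, or a smooth measure on a closed connected $D$-dimensional submanifold $\mathcal Z$ of a Euclidean space. In both cases $D\geq1$, and distances are Euclidean.

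**Models.** A *model* is a joint law $\Pi$ of a latent point and a data point, $(z,x)\in\mathcal Z\times\mathcal M$. It is *$A$-accurate* if its marginals have densities in $[1/A,A]$ with respect to $\nu$ and $\mu$. An *exact generator* is a measurable map $f$ with $f_\#\nu=\mu$. It defines the $1$-accurate model $(z,f(z))$.

**Connectivity.** For a closed connected manifold $X$, let $j(X)$ be the least $i\ge1$ with $\pi_i(X)\ne0$. Thus $j(X)=1$ when $X$ contains a loop that cannot be contracted. By the Hurewicz theorem and Poincaré duality, either $j(X)\le\frac12\dim X$, or $X$ is a homotopy sphere and $j(X)=\dim X$.

**Sobolev maps.** $W^{1,p}(X,Y)$ consists of the maps with values in $Y$ that lie in $L^p$ together with their weak derivatives. They may be discontinuous. Even so, a map in $W^{1,j+1}$ acts on homotopy classes of dimension at most $j$ [9, 10]. The statement we use is given in Appendix A.1.

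## 3 Motivation and related work

The closest result is due to Cornish et al. [2]. If prior and data have non-homeomorphic supports, then the global bi-Lipschitz constants of any weakly consistent sequence of generators diverge. Their notion of accuracy is weaker than ours, but their conclusion concerns only the worst pair of points.

Quantitative bounds are known for separated modes [3, 4]. Tam et al. [5] bound Jacobian moments from below for multimodal and heavy-tailed targets. These bounds rest on isoperimetric and Poincaré inequalities. They do not detect the loops or higher homotopy of a compact connected support. Other work changes the prior, to a sphere [6], to a prescribed manifold [7], or to a learned one [1]. Our results measure what such a change gains.

The homotopy theory of Sobolev maps [9–11] suggests the threshold $j+1$, since from that exponent on both encoder and decoder act on $\pi_j$. This guess is wrong for $j\geq 2$. Two Sobolev maps can be inverse to each other almost everywhere without their actions on $\pi_j$ being inverse. That is guaranteed only from the exponent $2j$ on.

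We borrow several tools. The passage from samples to Sobolev maps adapts Bourgain, Brezis and Mironescu [14]. Averaging over small displacements goes back to Federer and Fleming [15]. Our volume-contracting flow is modeled on the Liouville flows of symplectic geometry [16], and our pointwise Lipschitz bounds are in the spirit of Hajłasz [17].

## 4 Method

### 4.1 The measure

Fix $k\ge1$ and $n\geq k$, and draw $(z_0,x_0),\dots,(z_n,x_n)$ independently from a model. Let $\mathcal N$ be the set of indices $i\neq0$ such that $z_i$ is one of the $k$ nearest neighbors of $z_0$, or $x_i$ is one of the $k$ nearest neighbors of $x_0$. Ties are broken at random. Define the stretch, the collapse and the bi-Lipschitz measure by
$$
\mathtt{str}=\max_{i\in\mathcal N}\frac{|x_i-x_0|}{|z_i-z_0|},\qquad
\mathtt{col}=\max_{i\in\mathcal N}\frac{|z_i-z_0|}{|x_i-x_0|},\qquad
\mathtt{bilip}=\max\{\mathtt{str},\mathtt{col}\}.
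$$
The measure in [1] uses latent neighbors only. We add data neighbors in order to detect distant latent points that are decoded to almost the same place, as happens for the covering map $\mathbb R^d\to\mathbb T^d$.

**Definition.** A pair $(p,q)$ of positive numbers is

- *attainable* if there is an exact generator, bijective between sets of full measure, with $\sup_n\mathbb E[\mathtt{str}^p+\mathtt{col}^q]<\infty$ for every $k$;
- *obstructed* if, for every $k$ and $A$, the infimum of $\mathbb E[\mathtt{str}^p+\mathtt{col}^q]$ over all $A$-accurate models tends to infinity with $n$.

A single exponent $p$ stands for the pair $(p,p)$, and so refers to $\mathbb E[\mathtt{bilip}^p]$. Note that an obstruction allows a different model for each $n$.

### 4.2 The obstruction

Bounded moments yield a limiting decoder $f\in W^{1,p}$ and encoder $g\in W^{1,q}$. Take a $j$-sphere in $\mathcal M$, encode it, shift it by a small random vector, and decode it. The shifted sphere contracts in latent space, so its decoding contracts in $\mathcal M$. If $1/p+1/q\le1/j$, Hölder's inequality lets us remove the shift without changing the homotopy class. Hence the original sphere contracts.

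### 4.3 The construction

We first map $\mathcal M$ to a sphere. Cut $\mathcal M$ along the middle level set $\Lambda$ of a Morse function. Each half retracts onto a set of dimension at most $d/2$, and crushing these two sets to points turns $\mathcal M$ into the suspension of $\Lambda$.

This step can preserve volume, with a distortion that has all moments below $d$ and is bounded by a function of the suspension coordinate alone. It is therefore independent of whatever we do next to $\Lambda$. As long as $d>2j$, the level set $\Lambda$ is still $(j-1)$-connected, and we repeat the step on it. The process stops in dimension $2j$, which sets the threshold.

## 5 Theory

The three theorems below are proved in Appendices A.2 and A.3.

**Theorem 1.** *Let the prior be the standard Gaussian on $\mathbb R^d$, and put*
$$\kappa(\mathcal M)=\min\{d,\;2j(\mathcal M)\}.$$
*Then every $p<\kappa(\mathcal M)$ is attainable, and every $p\ge\kappa(\mathcal M)$ is obstructed. For a prior of dimension $D\ne d$, every $p>1$ is obstructed.*

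The threshold does not depend on the metric, the density or the ambient dimension. One non-contractible loop makes the second moment diverge, whatever the architecture or training method. On the other hand, no topology is bad enough to obstruct a moment of order less than two.

The next theorem separates the two kinds of distortion.

**Theorem 2.** *Let the prior be the standard Gaussian on $\mathbb R^d$, and let $j=j(\mathcal M)$.*

*(a) If $p\ge j+1$ and $\frac1p+\frac1q\le\frac1j$, then $(p,q)$ is obstructed.*

*(b) For each integer $c$ with $2j\le c\le d$, all pairs with $p<c$ and $q<\frac{jc}{c-j}$ are attainable.*

The corners $(c,\frac{jc}{c-j})$ lie on the curve $\frac1p+\frac1q=\frac1j$, so (a) is sharp at each of them. Suppressing stretch therefore costs collapse. In particular, for accurate decoders with uniformly bounded Lipschitz constants, every moment of $\mathtt{col}$ of order $q>j$ diverges.

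**Theorem 3.** *Let the prior be a smooth measure on a closed connected $d$-manifold $\mathcal Z$.*

*(a) If $\pi_i(\mathcal Z)\not\cong\pi_i(\mathcal M)$ for some $i\geq1$, then every $p\ge2i$ is obstructed.*

*(b) If $\mathcal Z$ is not homeomorphic to $\mathcal M$, then every $p>d$ is obstructed.*

*(c) Every $p<\min\{d,2j(\mathcal Z),2j(\mathcal M)\}$ is attainable.*

Put $j=\min\{j(\mathcal Z),j(\mathcal M)\}$. Whenever $\pi_j(\mathcal Z)\not\cong\pi_j(\mathcal M)$, parts (a) and (c) give the exact threshold $2j$.

## 6 Examples

Theorem 1 gives the following thresholds for the Gaussian prior.

| Data manifold | $j$ | $\kappa$ |
|---|---|---|
| any closed connected surface | 1 or 2 | 2 |
| angles $\mathbb T^d$, rotations $SO(3)$ | 1 | 2 |
| directions $(\mathbb S^2)^r$, planar shapes $\mathbb{CP}^r$, with $r\ge2$ | 2 | 4 |
| $SU(r)$, with $r\ge3$ | 3 | 6 |
| $\mathbb S^a\times\mathbb S^b$, with $1\le a\le b$ | $a$ | $2a$ |
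| $\mathbb S^d$ | $d$ | $d$ |

By Theorem 3, a hyperspherical prior has the same threshold as the Gaussian unless the data manifold is a homotopy sphere. A torus prior has threshold 2 whenever $\pi_1(\mathcal M)\not\cong\mathbb Z^d$. On simply connected data of dimension at least three it is thus strictly worse than the Gaussian.

In contrast, a map $\psi$ formed from sufficiently many Laplace eigenfunctions is an embedding [8]. With the prior $\psi_\#\mu$, an idealized form of the proposal in [1], the generator $\psi^{-1}$ has uniformly bounded $\mathtt{bilip}$.

## 7 Discussion

A prior adapted to the data can have bounded distortion, whereas a Gaussian prior always loses all moments from $\kappa(\mathcal M)$ on, and need lose no others. This makes the thesis of [1] quantitative.

The results have limits. Our models are supported on $\mathcal M$, and our constants depend on $\mathcal M$. The optimal generators are in general discontinuous, and we do not claim that training finds them. Two questions remain open: (1) what is the threshold when prior and data share their first nonzero homotopy group, and (2) what happens for manifolds with boundary?

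## References

1. Li, H., Lindenbaum, O., Cheng, X., Cloninger, A.: Variational diffusion autoencoders with random walk sampling. ECCV (2020); arXiv:1905.12724
2. Cornish, R., Caterini, A., Deligiannidis, G., Doucet, A.: Relaxing bijectivity constraints with continuously indexed normalising flows. ICML (2020)
3. Tanielian, U., Issenhuth, T., Dohmatob, E., Mary, J.: Learning disconnected manifolds: a no GAN's land. ICML (2020)
4. Salmona, A., De Bortoli, V., Delon, J., Desolneux, A.: Can push-forward generative models fit multimodal distributions? NeurIPS (2022)
5. Tam, E., Liu, Q., Engelhardt, B., Bai, R.: Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484
6. Davidson, T., Falorsi, L., De Cao, N., Kipf, T., Tomczak, J.: Hyperspherical variational auto-encoders. UAI (2018)
7. van Hulst, J., Tomczak, J., Heemels, W., Antunes, D.: Constructing VAE latent spaces with prescribed topology. arXiv:2606.07058
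8. Bates, J.: The embedding dimension of Laplacian eigenfunction maps. Appl. Comput. Harmon. Anal. 37 (2014)
9. White, B.: Homotopy classes in Sobolev spaces and the existence of energy minimizing maps. Acta Math. 160 (1988)
10. Hang, F., Lin, F.: Topology of Sobolev mappings, II. Acta Math. 191 (2003)
11. Bousquet, P., Ponce, A., Van Schaftingen, J.: Generic topological screening and approximation of Sobolev maps. arXiv:2501.18149
12. Schoen, R., Uhlenbeck, K.: Boundary regularity and the Dirichlet problem for harmonic maps. J. Differential Geom. 18 (1983)
13. Brezis, H., Nirenberg, L.: Degree theory and BMO, I. Selecta Math. 1 (1995)
14. Bourgain, J., Brezis, H., Mironescu, P.: Another look at Sobolev spaces. In: Optimal Control and Partial Differential Equations. IOS Press (2001)
15. Federer, H., Fleming, W.: Normal and integral currents. Ann. of Math. 72 (1960)
16. Cieliebak, K., Eliashberg, Y.: From Stein to Weinstein and Back. AMS (2012)
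17. Hajłasz, P.: Sobolev spaces on an arbitrary metric space. Potential Anal. 5 (1996)
18. Moser, J.: On the volume elements on a manifold. Trans. Amer. Math. Soc. 120 (1965)
19. Milnor, J.: Lectures on the h-Cobordism Theorem. Princeton (1965)
20. Wall, C.T.C.: Geometrical connectivity I. J. London Math. Soc. (2) 3 (1971)
21. Morgan, J., Tian, G.: Ricci Flow and the Poincaré Conjecture. AMS (2007)
22. Wall, C.T.C.: On simply-connected 4-manifolds. J. London Math. Soc. 39 (1964)
23. Stone, C.: Consistent nonparametric regression. Ann. Statist. 5 (1977)

## A Appendix

Throughout, $X$ and $Y$ are closed connected submanifolds of Euclidean spaces. Every Riemannian distance on them is comparable to the Euclidean one. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on the points considered or on $n$. We often write compositions by juxtaposition.

### A.1 Results from the literature

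**(R1)** [18] Any two smooth measures on $X$ are related by a diffeomorphism.

**(R2)** Let $\ell=\dim X$. Then $X$ has a Morse function whose value at each critical point is the index of that point [19]. Suppose that $X$ is $(j-1)$-connected, and that $j=1$ or $\ell\ge j+3$. Then $X$ has a Morse function with one critical point of index $0$ and all others of index at least $j$ [19; 20, Thm 3]. A homotopy sphere of dimension $\ell\ne4$ has a Morse function with exactly two critical points [19, §9; 21].

**(R3)** [22] Simply connected closed 4-manifolds with isomorphic intersection forms become diffeomorphic after connected sum with enough copies of $\mathbb S^2\times\mathbb S^2$.

A *test space* of dimension $j$ is the sphere $\mathbb S^j$ or, when $j=1$, any finite wedge of circles.

**(R4)** [12, 13] Let $P$ be a test space of dimension $j$. Lipschitz maps are dense in $W^{1,j}(P,X)$. Every $\phi\in W^{1,j}(P,X)$ has a free homotopy class $[\phi]$. This class is locally constant in the $W^{1,j}$ norm, and it is the usual class when $\phi$ is continuous.

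For $u$ in a small ball $U$ about the origin of the ambient space, let $\tau_u(x)$ be the point of $X$ nearest to $x+u$. Each $\tau_u$ is a diffeomorphism isotopic to the identity. For $u$ uniform in $U$, the point $\tau_u(x)$ has a density that is bounded uniformly in $x$. We use the same notation on $Y$.

**(R5)** [9; 10, §4] For $f\in W^{1,j+1}(X,Y)$ there is a continuous map $F$ from the $(j+1)$-skeleton of a triangulation of $X$ to $Y$ with the following property. For every test space $P$ of dimension at most $j$ and every Lipschitz $\phi:P\to X$,
$$[f\tau_u\phi]=F_*[\phi]\quad\text{for almost every }u\in U.$$
Here $F_*$ is defined by cellular approximation.

### A.2 Proofs of the obstructions

**Lemma 1.** *Let $p,q>1$, and suppose that $(p,q)$ is not obstructed. Then there are $f\in W^{1,p}_{\rm loc}(\mathcal Z,\mathcal M)$ and $g\in W^{1,q}(\mathcal M,\mathcal Z)$, inverse to each other almost everywhere, with $f_\#\nu\lesssim\mu$ and $g_\#\mu\lesssim\nu$.*

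*Proof.* Along a subsequence of $n$ there are $A$-accurate models $\Pi_n$ with bounded $\mathbb E[\mathtt{str}^p+\mathtt{col}^q]$. They are tight, so we may assume that they converge weakly to an $A$-accurate model $\Pi$.

Let $Q\subset\mathcal Z$ be bounded and open, let $Q'$ and $Q''$ be its 1- and 2-neighborhoods, and put $r=n^{-1/D}$. Balls of radius comparable to $r$ centered in $Q''$ have latent mass $\asymp r^D=1/n$. So, given $z_0\in Q''$ and $|z_i-z_0|\le2r$, the point $z_i$ is the unique nearest neighbor of $z_0$ with probability $\gtrsim1$. These events are disjoint for $i=1,\dots,n$. The bound on $\mathbb E[\mathtt{str}^p]$ therefore gives
$$
\iint_{z\in Q'',\ |z-z'|\le2r}|x-x'|^p\,d\Pi_n\,d\Pi_n\lesssim r^{D+p}.
$$
For $y\in Q'$ define
$$
\omega_n(y)=r^{-2D}\iint_{z,z'\in B(y,r)}|x-x'|^p\,d\Pi_n\,d\Pi_n .
$$
By Fubini's theorem, $\int_{Q'}\omega_n\lesssim r^p$.

Let $\chi\ge0$ be smooth, supported in the ambient unit ball, and positive at the origin. Set
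$$
f_n(y)=\frac{\int x\,\chi((z-y)/r)\,d\Pi_n}{\int\chi((z-y)/r)\,d\Pi_n}.
$$
The denominator is $\asymp r^D$ on $Q'$, so Jensen's inequality gives
$$
r^{-D}\int_{z\in B(y,r)}|x-f_n(y)|^p\,d\Pi_n\lesssim\omega_n(y).\tag{A.1}
$$
The gradient of $f_n$ is $\int(x-f_n(y))\otimes\nabla_y[\chi((z-y)/r)]\,d\Pi_n$ divided by the same denominator. Hence $|\nabla f_n|^p\lesssim r^{-p}\omega_n$. Also $\int_{Q'}|f_n|^p\lesssim\int|x|^pd\Pi_n\lesssim1$. As $Q$ was arbitrary, a subsequence of $f_n$ converges in $L^1_{\rm loc}$ to some $f\in W^{1,p}_{\rm loc}$.

Let $\varphi:\mathcal Z\to\mathbb R^m$ be continuous. Averaging over $y\in B(z,r)$ and using (A.1), we get
$$
\int_{z\in Q}|x-\varphi(z)|\,d\Pi_n\lesssim\int_{Q'}\big(\omega_n^{1/p}+|f_n-\varphi|\big)+o(1).
$$
Lower semicontinuity gives $\int_{z\in Q}|x-\varphi(z)|\,d\Pi\lesssim\|f-\varphi\|_{L^1(Q')}$. Letting $\varphi\to f$ in $L^1(Q')$ shows that $x=f(z)$ almost surely under $\Pi$.

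Exchanging the two spaces, with $r=n^{-1/d}$ and exponent $q$, gives $z=g(x)$ almost surely for some $g\in W^{1,q}$. The remaining claims follow because $\Pi$ is $A$-accurate. ∎

The next lemma is a chain rule for homotopy classes.

**Lemma 2.** *Let $p\ge j+1$ and $\frac1p+\frac1q\le\frac1j$. Let $f\in W^{1,p}(X,Y)$, with $F$ as in (R5). Let $g\in W^{1,q}(Y,X)$ push volume forward to a measure with bounded density. If $P$ is a test space of dimension $j$ and $\sigma:P\to Y$ is Lipschitz, then*
$$[fg\tau_v\sigma]=F_*[g\tau_v\sigma]\quad\text{for almost every }v.$$

*Proof.* For $1\le t<\infty$, $h\in W^{1,t}(X)$ and $\phi\in W^{1,t}(P,X)$ we have
$$
\int_U\|h\tau_u\phi\|^t_{W^{1,t}(P)}\,du\lesssim\|h\|_{W^{1,t}(X)}^t\big(1+\|\nabla\phi\|^t_{L^t(P)}\big).\tag{A.2}
$$
For smooth $h$ this follows from the chain rule, Fubini's theorem and the bounded density of $\tau_u(x)$. It extends to all $h$ by approximation. The same estimate holds on $Y$.

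*Step 1: (R5) holds for all $\phi\in W^{1,j}(P,X)$.* For smooth $h$, the map $\phi\mapsto(h\tau_u\phi)_{u\in U}$ is continuous from $W^{1,j}(P,X)$ to $L^j(U;W^{1,j}(P))$. By (A.2), the corresponding map for $h=f$ is a locally uniform limit of such maps, so it is continuous too. Take Lipschitz maps $\phi_i\to\phi$. Along a subsequence, $f\tau_u\phi_i\to f\tau_u\phi$ in $W^{1,j}$ for almost every $u$. By (R4) and (R5), $[f\tau_u\phi]=F_*[\phi]$ for almost every $u$.

*Step 2: removing the shift.* For smooth $h$, Hölder's inequality and the density bound give
$$\|\nabla(hg)\|_{L^j}\lesssim\|\nabla h\|_{L^p}\|\nabla g\|_{L^q},\qquad \|hg\|_{L^j}\lesssim\|h\|_{L^p}.$$
By approximation, $h\mapsto hg$ is a bounded linear map $W^{1,p}(X)\to W^{1,j}(Y)$. As $u\to0$ we have $f\tau_u\to f$ in $W^{1,p}$, and so $f\tau_ug\to fg$ in $W^{1,j}(Y)$.

By (A.2), $g\tau_v\sigma\in W^{1,q}(P,X)$ for almost every $v$. By Step 1,
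$$[f\tau_ug\tau_v\sigma]=F_*[g\tau_v\sigma]\quad\text{for almost every }(u,v).$$
Choose $u_i\to0$ such that this identity holds at each $u_i$ for almost every $v$, and such that $\sum_i\|f\tau_{u_i}g-fg\|^j_{W^{1,j}}<\infty$. By (A.2) on $Y$, for almost every $v$ we have $f\tau_{u_i}g\tau_v\sigma\to fg\tau_v\sigma$ in $W^{1,j}(P)$. Now apply (R4). ∎

In each proof below we assume that the exponents are not obstructed, and take $f,g$ from Lemma 1.

**Proof of Theorem 2(a).** Let $\sigma:\mathbb S^j\to\mathcal M$ be smooth and not null-homotopic. Since $q>j$, (A.2) and Morrey's inequality show that $g\tau_v\sigma$ has a continuous representative for almost every $v$. Choose $L$ so large that its image lies in the cube $[-L,L]^d$ for a set of $v$ of positive measure.

Let $X=\mathbb R^d/4L\mathbb Z^d$. Extend the restriction of $f$ to the cube, by reflections, to $\tilde f\in W^{1,p}(X,\mathcal M)$. Let $\tilde g$ be $g$ modulo $4L$. A wrapped Gaussian has bounded density, so Lemma 2 applies to $\tilde f$ and $\tilde g$.

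For almost every $v$ in our set, $\tilde f\tilde g\tau_v\sigma=\tau_v\sigma$ almost everywhere. Moreover $\tilde g\tau_v\sigma$ is null-homotopic, since it lies in the cube. Lemma 2 then says that $\sigma$ is null-homotopic, a contradiction. ∎

**Proof of the obstructions in Theorem 1.** Up to a null set, the domain of a Sobolev map is a countable union of sets on which the map is Lipschitz. So $f_\#\nu\lesssim\mu$ forces $d\le D$, and $g_\#\mu\lesssim\nu$ forces $D\le d$. This proves the last assertion.

Now let $D=d$ and $j=j(\mathcal M)$. Exponents $p\ge2j$ are obstructed by Theorem 2(a). It remains to treat $p\ge d$ when $2j>d$. In that case $\mathcal M$ is simply connected, hence orientable, and $g\in W^{1,d}(\mathcal M,\mathbb R^d)$. For every $\varphi\in C_c^\infty(\mathbb R^d)$,
$$\int_{\mathcal M}\varphi(g)\det\nabla g=0 .$$
Indeed, this holds for smooth maps by Stokes' theorem, and it passes to limits in $W^{1,d}$. So $g$ pushes the signed measure $(\det\nabla g)\,\mathrm{vol}$ forward to zero. Pushing forward again by $f$ gives $\det\nabla g=0$ almost everywhere. By the area formula on the Lipschitz pieces, $g_\#\mu$ is then carried by a Lebesgue null set. This contradicts $g_\#\mu\lesssim\nu$. ∎

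**Proof of Theorem 3(a), (b).** If $p>d$, then $f$ and $g$ are continuous by Morrey's inequality, so they are inverse homeomorphisms. This proves (b).

Let $p\ge2i$. Let $F$ and $G$ be the maps on $(i+1)$-skeleta that (R5) assigns to $f$ and $g$, homotoped to be cellular and to preserve base points. Lemma 2 and (R5) give $F_*G_*[\sigma]=[\sigma]$ for every map $\sigma$ from a test space of dimension at most $i$ into $\mathcal M$.

Take first a wedge of circles that generates $\pi_1(\mathcal M)$. This shows that $F_*G_*$ is an inner automorphism of $\pi_1(\mathcal M)$. On $\pi_i(\mathcal M)$, the homomorphism $F_*G_*$ sends every element into its own $\pi_1$-orbit, so it is injective. Its image meets every orbit, and is $\pi_1$-invariant because $F_*G_*$ is onto on $\pi_1$. So it is also surjective. The same holds for $G_*F_*$. Hence $\pi_i(\mathcal Z)\cong\pi_i(\mathcal M)$, which proves (a). ∎

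### A.3 Proofs of attainability

Give $X$ and $Y$ smooth measures. A *$(p,q)$-encoder* from $X$ to $Y$ is a measure-preserving Borel bijection $g$ between sets of full measure such that
$$
\frac{|x-x'|}{K_+(x)}\le|g(x)-g(x')|\le K_-(x)\,|x-x'|\tag{A.3}
$$
for all $x,x'$ in its domain. Here $K_\pm\ge1$ are functions with $K_+\in L^p$ and $K_-\in L^q$.

By (R1), the existence of such a map does not depend on the choice of smooth measures or metrics. The inverse of a $(p,p)$-encoder is again one. Spheres carry the uniform measure.

**Lemma 3.** *In dimension at least two, if there are $(p,p)$-encoders $g:X\to Y$ and $g':Y\to Y'$, then there is one from $X$ to $Y'$.*

*Proof.* In a chart of $Y$ with density $\varrho$, the field $\varrho^{-1}(\partial_2\chi,-\partial_1\chi,0,\dots,0)$ preserves the measure for every compactly supported smooth $\chi$. So there are finitely many measure-preserving fields $E_i$ that span every tangent space. Let $T_v$ be the time-one flow of $\sum v_iE_i$, with $v$ uniform in a small ball. The map $v\mapsto T_v(y)$ is a submersion, uniformly in $y$, so $T_v(y)$ has uniformly bounded density.

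The map $g'T_vg$ satisfies (A.3) with constant multiples of $K_\pm(x)K'_\pm(T_vg(x))$. By Fubini's theorem,
$$\mathbb E_v\int K_\pm(x)^pK'_\pm(T_vg(x))^p\,dx\lesssim\int K_\pm^p\int (K'_\pm)^p<\infty.$$
So almost every $v$ works. ∎

Let $\ell=\dim X$ and $1\le a\le\ell/2$. Call $\Lambda\subset X$ an *$a$-cut* if it is nonempty, connected, and a regular level set $\{h=0\}$ of a Morse function $h$ with the following property. Critical points in $\{h>0\}$ have index at least $a$, and those in $\{h<0\}$ have index at most $\ell-a$.

**Lemma 4.** *Let $\Lambda$ be an $a$-cut and $\varepsilon>0$. There are smooth measures on $X$ and $\Lambda$, and a diffeomorphism $\Phi$ from $\Lambda\times\mathbb R$ onto an open set of full measure in $X$, with the following properties.*

*(i) The coordinates $(\theta,s)=\Phi^{-1}(x)$ of a random point are independent, $\theta$ has the chosen measure on $\Lambda$, and $s$ has a smooth density $\beta(s)\asymp e^{-|s|}$.*

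*(ii) $|\nabla\Phi|\lesssim e^{\varepsilon|s|}$ and $|(\nabla\Phi)^{-1}|\lesssim e^{(1/a+\varepsilon)|s|}$.*

*(iii) The coordinate $s$ extends to a continuous map $X\to[-\infty,\infty]$.*

*Proof.* Put $\delta=\varepsilon/(2\ell)$. Near a critical point of index $i\ge a$ in $\{h>0\}$, take Morse coordinates $(y,y')\in\mathbb R^i\times\mathbb R^{\ell-i}$, in which $h=\text{const}-|y|^2+|y'|^2$. Define there
$$V=(-\alpha y,\ \delta y'),\qquad\alpha=\frac{1+(\ell-i)\delta}{i}<\frac1a+\varepsilon.$$
This field has divergence $-1$. Near a critical point in $\{h<0\}$, make the same construction for $-h$ and reverse the sign, which gives divergence $+1$. On a product collar of $\Lambda$ with second coordinate $h$, put $V=\partial_h$.

After shrinking these neighborhoods, extend $V$ so that $Vh>0$ away from the critical points. Choose a metric that is Euclidean near the critical points and a product near $\Lambda$. Then $\operatorname{div}V=0$ near $\Lambda$.

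For a large constant $b$, the function
$$\eta=b\,Vh-\operatorname{sgn}(h)\operatorname{div}V$$
is smooth and positive. It equals $1$ at the critical points and $b$ near $\Lambda$. Put $\hat V=V/\eta$ and $\mu_0=\eta e^{-b|h|}\mathrm{vol}$. Away from $\Lambda$,
$$
\operatorname{div}_{\mu_0}\hat V=\frac{\operatorname{div}(e^{-b|h|}V)}{\eta e^{-b|h|}}=-\operatorname{sgn}(h).\tag{A.4}
$$

Let $\Phi_s$ be the flow of $\hat V$, and set $\Phi(\theta,s)=\Phi_s(\theta)$. An orbit crosses $\Lambda$ at most once, and transversally, so $\Phi$ is a diffeomorphism onto an open set. The complement consists of two compact invariant sets $\Sigma_\pm\subset\{\pm h>0\}$. By (A.4), $\mu_0(\Sigma_\pm)=e^{\mp s}\mu_0(\Sigma_\pm)$ for all $s$, so both are null. Put $s=\pm\infty$ on $\Sigma_\pm$. Then (iii) holds, because $s$ has the sign of $h$ and the sets $\Phi(\Lambda\times[-t,t])$ are compact.

By (A.4), $\Phi^*\mu_0=\mathrm{vol}_\Lambda\otimes e^{-|s|}ds$. Smoothing $e^{-|s|}$ near $s=0$ and normalizing gives (i).

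At a critical point in $\{h>0\}$, the matrix $\nabla\hat V=\nabla V$ is symmetric, with eigenvalues in $(-1/a-\varepsilon,\varepsilon)$. So on a neighborhood of these points
$$-(1/a+\varepsilon)|\xi|^2\le\langle\nabla_\xi\hat V,\xi\rangle\le\varepsilon|\xi|^2 .$$
On the rest of $\{h\geq0\}$, $\hat Vh$ is bounded below, so every orbit spends a uniformly bounded total time there. Grönwall's inequality gives, for $\theta\in\Lambda$, $\xi\in T_\theta X$ and $s\ge0$,
$$e^{-(1/a+\varepsilon)s}|\xi|\lesssim|\nabla\Phi_s\,\xi|\lesssim e^{\varepsilon s}|\xi| .$$
The case $s\le0$ is symmetric. Finally, the derivative of $\Phi$ at $(\theta,s)$ sends $(\xi,t)$ to $\nabla\Phi_s(\xi+t\hat V(\theta))$. This proves (ii). ∎

**Lemma 5 (suspension).** *Let $\Lambda$ be an $a$-cut of $X$, let $p<\ell$, and let $q\,(\frac1a-\frac1\ell)<1$. If there is a $(p,q)$-encoder $G:\Lambda\to\mathbb S^{\ell-1}$, then there is a $(p,q)$-encoder $g:X\to\mathbb S^\ell$. If $G$ is a diffeomorphism, then $g$ extends to a continuous map on $X$ that is a diffeomorphism over the complement of the two poles.*

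*Proof.* Use the coordinates and measures of Lemma 4, adjusting $G$ by (R1). Let $\vartheta:\mathbb R\to(0,\pi)$ be the increasing diffeomorphism that takes $\beta(s)ds$ to a multiple of $\sin^{\ell-1}\vartheta\,d\vartheta$. Comparing tails, and then densities, gives
$$w(s):=\sin\vartheta(s)\asymp e^{-|s|/\ell},\qquad\frac{d\vartheta}{ds}\asymp w(s).$$
Define
$$g(\Phi(\theta,s))=\big(w(s)\,G(\theta),\ \cos\vartheta(s)\big).$$
By (i), this is a measure-preserving bijection between sets of full measure. The last assertion of the lemma follows from (iii).

Take $x=\Phi(\theta,s)$ and $x'=\Phi(\theta',s')$, with corresponding values $\vartheta,w$ and $\vartheta',w'$. Then
$$|g(x)-g(x')|^2=4\sin^2\tfrac{\vartheta-\vartheta'}2+ww'\,|G(\theta)-G(\theta')|^2.$$
Put $\Delta=|\vartheta-\vartheta'|+w|\theta-\theta'|$. Since $|\sqrt{ww'}-w|\le|\vartheta-\vartheta'|$ and $\Lambda$ is bounded, $\Delta\asymp|\vartheta-\vartheta'|+\sqrt{ww'}\,|\theta-\theta'|$. Therefore
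$$
\Delta/K^G_+(\theta)\lesssim|g(x)-g(x')|\lesssim K_-^G(\theta)\,\Delta.\tag{A.5}
$$
Write $\rho=e^{-(1/a+\varepsilon)|s|}$. We claim that
$$
w\,e^{-\varepsilon|s|}\,|x-x'|\lesssim\Delta\lesssim\frac w\rho\,|x-x'|.\tag{A.6}
$$

*Left inequality.* If $|s-s'|\ge1$, then $\Delta\gtrsim w$, which suffices because $X$ is bounded. Otherwise $\Delta\asymp w(|s-s'|+|\theta-\theta'|)$. In this case (ii), applied along a shortest path in $\Lambda\times\mathbb R$, gives $|x-x'|\lesssim e^{\varepsilon|s|}(|s-s'|+|\theta-\theta'|)$.

*Right inequality.* Consider a minimizing geodesic from $x$ to $x'$. If it stays in $\Phi(\Lambda\times[s-1,s+1])$, then (ii) gives $|s-s'|+|\theta-\theta'|\lesssim|x-x'|/\rho$, as required.

If it leaves this set, then (ii) gives $|x-x'|\gtrsim\rho$. Define $\bar\vartheta$ on $X$ by clipping the second coordinate to $[-|s|,|s|]$ and then applying $\vartheta$. By (iii), this function is continuous, and locally constant wherever that coordinate lies outside the interval. By (ii), its Lipschitz constant is
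$$\lesssim\max_{|t|\le|s|}e^{(1/a+\varepsilon-1/\ell)|t|}\asymp w/\rho.$$
Clipping changes $\vartheta$ by $O(w)$. Hence
$$\Delta\lesssim|\bar\vartheta(x)-\bar\vartheta(x')|+w\lesssim(w/\rho)\,|x-x'|,$$
which completes the proof of (A.6).

By (A.5) and (A.6), $g$ satisfies (A.3) with
$$K_+\asymp K^G_+(\theta)\,e^{(1/\ell+\varepsilon)|s|},\qquad K_-\asymp K^G_-(\theta)\,e^{(1/a-1/\ell+\varepsilon)|s|}.$$
In each product the two factors are independent, and $s$ has density $\asymp e^{-|s|}$. For small $\varepsilon$ we therefore have $K_+\in L^p$ and $K_-\in L^q$. ∎

**Proposition 6.** *Let $X$ be a closed $(j-1)$-connected manifold of dimension $\ell$, where $j\geq1$. Let $c$ be an integer with $2j\le c\le\ell$. For all $p<c$ and $q<\frac{jc}{c-j}$ there is a $(p,q)$-encoder $X\to\mathbb S^\ell$. If $X$ is a homotopy sphere, there is a $(p,p)$-encoder for all $p<\ell$.*

*Proof.* We use induction on $\ell$.

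*The case $\ell=c$ and $(j,c)\ne(2,4)$.* Here $j=1$ or $\ell\ge j+3$, so (R2) gives a Morse function with one minimum and all other indices at least $j$. A level set just above the minimum is a $j$-cut diffeomorphic to $\mathbb S^{\ell-1}$. Apply Lemma 5 with $a=j$ and with $G$ a diffeomorphism.

*The case $\ell=c=4$ and $j=2$.* We may take $p=q<4$. The intersection form of $X\#\mathbb{CP}^2\#\overline{\mathbb{CP}}{}^2$ is unimodular, odd and indefinite, hence diagonalizable. Put
$$N=\mathbb{CP}^2\#\overline{\mathbb{CP}}{}^2\#\,t(\mathbb S^2\times\mathbb S^2)$$
with $t$ large. By (R3), both $N$ and $X\#N$ are connected sums of copies of $\mathbb{CP}^2$, $\overline{\mathbb{CP}}{}^2$ and $\mathbb S^2\times\mathbb S^2$. They therefore have Morse functions with one minimum and no critical points of index one. The argument of the previous case gives $(p,p)$-encoders from both to $\mathbb S^4$.

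The encoder $g:N\to\mathbb S^4$ is continuous, and is a diffeomorphism over the complement of the poles. Take a small closed ball $B\subset N$ whose image avoids the poles. Replace $B$ and $g(B)$ by a punctured copy of $X$, with gluings that correspond under $g$. Extending by the identity gives a continuous map
$$\hat g:X\#N\to X\#\mathbb S^4\cong X.$$
Extend the measure smoothly over the new piece and normalize. Its pushforward under $\hat g$ is a smooth measure.

To check (A.3) for $\hat g$, take small neighborhoods $O_1\Subset O_2$ of the poles, and consider a pair of points.

- If both images lie in $O_2$, the two distances are comparable to those for $g$.
- If both lie outside $O_1$, the pair belongs to a compact set on which $\hat g$ is bi-Lipschitz.
- Otherwise, both distances are $\asymp1$ by continuity.

So $\hat g$ is a $(p,p)$-encoder. Lemma 3 combines its inverse with the encoder $X\#N\to\mathbb S^4$.

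*The case $\ell>c$.* Take a self-indexing Morse function, and let $\Lambda$ be a regular level set that separates the indices below $\ell/2$ from the others. Up to homotopy, $X$ is obtained from $\Lambda$ by attaching cells of dimension at least $\ell/2$. Since $\ell>2j$, these dimensions are at least $j+1$. So the inclusion induces bijections $\pi_i(\Lambda)\to\pi_i(X)$ for $0\le i\le j-1$.

Thus $\Lambda$ is an $(\ell/2)$-cut, and it is $(j-1)$-connected. By induction it has a $(p,q)$-encoder to $\mathbb S^{\ell-1}$. With $a=\ell/2$, the conditions of Lemma 5 read $p,q<\ell$. They hold because $\frac{jc}{c-j}\le c<\ell$.

*Homotopy spheres.* Dimension four is covered by the second case. In other dimensions, use a Morse function with two critical points, cut just above the minimum, and apply Lemma 5 with $a=\ell/2$. ∎

Taking $c=2j(X)$, or using the last assertion, we obtain for every closed connected $X$ of dimension $\ell\geq2$:
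$$
\text{there is a }(p,p)\text{-encoder }X\to\mathbb S^\ell\text{ for every }p<\min\{\ell,2j(X)\}.\tag{A.7}
$$

**Proof of Theorem 3(c).** By (A.7) and Lemma 3 there is a $(p,p)$-encoder $\mathcal M\to\mathcal Z$. Its inverse is an exact generator with $\mathtt{bilip}\le\max\{K_+(x_0),K_-(x_0)\}$ for all $n$ and $k$. ∎

**Proof of attainability in Theorems 1 and 2(b).** By (A.7) or Proposition 6, there is a $(p,q)$-encoder $g:\mathcal M\to\mathbb S^d$ with $q<d$, where $q=p$ for Theorem 1. It remains to pass from the sphere to the Gaussian.

Let $e$ send the point of $\mathbb S^d$ at angle $t\in(0,\pi]$ from the north pole, in direction $\theta$, to $R(t)\theta\in\mathbb R^d$. Here $R$ is chosen so that $\nu(|z|>R(t))$ equals the measure of the cap of angle $t$. Then $e$ preserves measure, and the singular values of $\nabla e$ are $|R'|$ and $R/\sin t$.

For $t\ge\pi/2$, both singular values are $\asymp1$. For $t\le\pi/2$ we have $R^{d-2}e^{-R^2/2}\asymp t^d$ and $R^{d-1}e^{-R^2/2}|R'|\asymp t^{d-1}$. This gives $R\lesssim\sqrt{\log(\pi/t)}$ and $|R'|\asymp1/(Rt)$. So all singular values lie between a positive constant and a constant multiple of
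$$L=t^{-1}\big(1+\log(\pi/t)\big).$$
The function $L$ belongs to $L^q(\mathbb S^d)$ because $q<d$.

The lower bound shows that $e^{-1}$ is Lipschitz. Since $d\ge2$, two points outside a polar cap can be joined outside that cap by a path of length comparable to their distance. The upper bound therefore gives
$$|e(y)-e(y')|\lesssim\max\{L(y),L(y')\}\,|y-y'|.$$

Averaging over rotations, choose a rotation $O$ for which $K(x)=K_-(x)L(Og(x))$ lies in $L^q(\mu)$. Let $f=(eOg)^{-1}$. This is an exact generator, bijective between sets of full measure. Since (A.3) can be applied from either endpoint, its samples satisfy
$$
\frac{|x_i-x_0|}{|z_i-z_0|}\lesssim K_+(x_0),\qquad\frac{|z_i-z_0|}{|x_i-x_0|}\lesssim\max\{K(x_0),K(x_i)\}.
$$
The first inequality bounds $\mathbb E[\mathtt{str}^p]$ uniformly in $n$.

For the second, recall Stone's lemma [23]: among distinct points of a fixed Euclidean space, any one point is a $k$-nearest neighbor of at most $O(k)$ others. Indeed, each cone of angular diameter less than $\pi/3$ at that point contains at most $k$ such points, and finitely many cones cover the space. Applying this in both the latent and the data space, and using exchangeability of the samples, we get
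$$
\mathbb E[\mathtt{col}^q]\lesssim\mathbb E\,K(x_0)^q+\mathbb E\sum_{i\in\mathcal N}K(x_i)^q\lesssim k\int K^q\,d\mu<\infty,
$$
uniformly in $n$. ∎
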